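# Velocity Noise Can Destabilize a Geometric Nonlinear Filter for Simultaneous Localization and Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric filters for Simultaneous Localization and Mapping (SLAM) converge in the absence of noise, but it has been suggested that velocity noise may destabilize them. This paper examines that suggestion for a constant-gain filter on $\mathbb{SLAM}_n(3)$ with bias estimation. Non-collinear landmarks are measured exactly, and the velocity measurements carry white noise. Along every bounded motion, noise below an explicit level leaves landmark and bias errors whose asymptotic mean square is of the order of the noise intensity. For a robot at rest at the weighted centroid of the landmarks, constant noise of any intensity leaves these errors bounded in mean square if the spread $\Delta$ of the three gyroscope noise intensities satisfies $\Delta<8\sqrt{k_pk_w\mu}$. Here $k_p$ and $k_w$ are the map and pose gains, and $\mu$ is the least moment of inertia of the landmarks. The constant 8 is optimal. For suitable nearly isotropic landmarks and small map and bias gains, arbitrarily weak constant noise just beyond this bound drives the bias estimate to infinity almost surely, and the estimated map collapses onto a line. Finally, for every choice of gains and landmarks, some periodic rotation with strong, periodically varying noise causes divergence.

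**Index Terms:** SLAM, nonlinear observer, stochastic differential equations, bias estimation, averaging, noise-induced instability.

## I. Introduction

A robot with neither a map nor absolute positioning must estimate its pose and the landmark positions together. This is the SLAM problem [1]. Observers posed on Lie groups such as $\mathbb{SLAM}_n(3)$ give inexpensive solutions with large domains of convergence [2]. Several of them estimate a constant velocity bias by integrating the innovation [3]–[5], and hybrid and inertial designs have followed [6], [7]. The convergence theorems in these works assume noise-free measurements.

Hashim [8] brought Brownian velocity noise into this setting. That paper first presents a deterministic filter that converges from every initial condition. It then warns that noise may destabilize such filters, and designs a stochastic filter with covariance adaptation and leakage. A related design appears in [9]. Leakage, a classical remedy for parameter drift [10], pulls the bias estimate toward zero, so the ultimate bounds in [8], [9] do not vanish with the noise. The warning itself is not proved there and does not seem to have been examined since. The known stationary-robot counterexample in SLAM [11] concerns a different matter, the consistency of the extended Kalman filter.

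Can zero-mean velocity noise really destabilize the deterministic filter of [8]? There is reason to doubt it: the landmarks are always visible, the bias is observable, and the noise never enters the bias integrator directly.

It can, by the following mechanism. A large bias error makes the estimated frame spin. The map averages measurements in that frame and shrinks onto the spin axis, about which it then exerts almost no restoring torque. Meanwhile, gyroscope axes with unequal noise act like heat baths at unequal temperatures and sustain the spin, much as in the Brownian gyrator [12].

The contributions, all for exact landmark measurements, are as follows.

1) For all gains and all bounded motions, noise below an explicit level gives asymptotically sub-Gaussian landmark and bias errors. The bound holds from every initial condition, needs no leakage, and vanishes with the noise (Theorem 1).
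2) For a slowly turning robot at the weighted centroid, a bound on the spread of the gyroscope noise intensities ensures boundedness, however large the intensities are (Theorem 2).
3) The constant in that bound is optimal. For suitable gains and landmarks, the filter of a motionless robot diverges under arbitrarily weak constant noise, even from exact initialization (Theorem 3 and Corollary 1).
4) No choice of gains protects against all bounded motions and bounded time-varying covariances (Theorem 4).

The proofs borrow three ideas. Averaging a fast rotation at high energy comes from work on oscillator chains [13]–[15]. Duality between stationary averages and auxiliary functions is used, for example, in [16]. Cross terms in Lyapunov functions are standard [17].

Section II fixes notation. Section III derives the error dynamics and the basic lemmas. Section IV proves the theorems, Section V gives examples, and Section VI concludes.

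## II. Notation and Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $[x]_\times y=x\times y$. A pose $\boldsymbol T\in\mathbb{SE}(3)$ has attitude $R\in\mathbb{SO}(3)$ and position $P\in\mathbb R^3$. For $U=(\Omega,V)\in\mathbb R^6$, the element $[U]_\wedge\in\mathfrak{se}(3)$ has blocks $[\Omega]_\times$ and $V$. An element of $\mathbb{SLAM}_n(3)$ is a pose together with $n$ landmark positions. The letters $c$ and $K$ denote positive constants that may change from line to line.

For a function $f$ of time and of the state of a diffusion, $\mathcal Lf$ is its Itô drift and $[f]$ is the rate of its quadratic variation. Thus

$$\mathcal Le^{\gamma f}=\gamma e^{\gamma f}\big(\mathcal Lf+\tfrac\gamma2[f]\big).\tag{1}$$

Two standard facts are used.

**(F1)** If the diffusion does not explode, $F\ge0$ and $\mathcal LF\le-cF+K$, then $\mathbb EF(t)\le F(0)e^{-ct}+K/c$ [18].

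**(F2)** In a Stratonovich equation with smooth coefficients, replace the white noise by a piecewise smooth input. On any finite interval where the resulting trajectory exists, the diffusion stays within any prescribed distance of it with positive probability [19].

## III. The SLAM Filter in Stochastic Sense

### A. Kinematics, Measurements, and Filter

The robot moves among fixed landmarks $\mathrm p_1,\dots,\mathrm p_n$ and measures $y_i$:

$$\dot R=R[\Omega]_\times,\qquad\dot P=RV,\qquad y_i=R^\top(\mathrm p_i-P).$$

Its velocity measurement is

$$U_m\,dt=(U+b_U)\,dt+\mathcal Q_U(t)\,d\beta .$$

Here $b_U$ is an unknown constant, $\beta=(\beta_\Omega,\beta_V)$ is a standard Brownian motion in $\mathbb R^6$, and $\mathcal Q_U=\mathrm{diag}(\mathcal Q_\Omega,\mathcal Q_V)$ is diagonal.

Put $e_i=\hat{\mathrm p}_i-\hat Ry_i-\hat P$, $\epsilon_i=\hat R^\top e_i$ and $G_i=[\,-[y_i]_\times\ \ I\,]$. The filter of [8, Sec. IV-A] is

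$$\dot{\hat{\boldsymbol T}}=\hat{\boldsymbol T}[U_m-\hat b_U+k_wJ_U]_\wedge,\qquad\dot{\hat{\mathrm p}}_i=-k_pe_i,\qquad\dot{\hat b}_U=-\Gamma J_U,\qquad J_U=\sum_im_iG_i^\top\epsilon_i.\tag{2}$$

The gains $k_p,k_w,\Gamma$ and the weights $m_i$ (written $1/\alpha_i$ in [8]) are positive scalars. Below, $k=k_p$.

**Remark 1.** The true motion is differentiable and the noise enters through the filter, as in the simulations of [8]. Equation (2) is read in the Stratonovich sense, which keeps $\hat{\boldsymbol T}$ on $\mathbb{SE}(3)$.

Let $\bar m=\sum m_i$ and $\bar{\mathrm p}=\sum m_i\mathrm p_i/\bar m$. Define

$$M_0=\sum_im_i(\mathrm p_i-\bar{\mathrm p})(\mathrm p_i-\bar{\mathrm p})^\top,\qquad M=R^\top M_0R.$$

Their eigenvalues are $\lambda_1\ge\lambda_2\ge\lambda_3$, and $\mu=\lambda_2+\lambda_3$. The following assumptions hold throughout.

**Assumption 1.** The landmarks are not collinear, that is, $\mu>0$.

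**Assumption 2.** $P$, $U$ and $\mathcal Q_U$ are deterministic, continuous and bounded. The number $\sigma>0$ bounds the entries of $\mathcal Q_U^2$.

### B. Error Dynamics

Write $\tilde b_U=b_U-\hat b_U=(b,\tilde b_V)$, so that $b$ is the gyroscope bias error. Write also $J_U=(J,J_V)$, $\hat y_i=y_i+\epsilon_i$, and

$$D=\tfrac12\big(\mathrm{Tr}(\mathcal Q_\Omega^2)I-\mathcal Q_\Omega^2\big),\qquad A=kI+D.$$

Then $\dot{\tilde b}_U=\Gamma J_U$. Differentiating $\hat y_i=\hat R^\top(\hat{\mathrm p}_i-\hat P)$ gives, in Itô form,

$$\begin{aligned}d\epsilon_i=&-\big((\Omega+b+k_wJ)\times\epsilon_i+k\epsilon_i+G_i(\tilde b_U+k_wJ_U)+D\hat y_i\big)dt\\&-(\mathcal Q_\Omega d\beta_\Omega)\times\hat y_i-\mathcal Q_Vd\beta_V.\end{aligned}\tag{3}$$

Let $\|\epsilon\|^2=\sum m_i|e_i|^2$. The error is measured by the Lyapunov function of [8],

$$E=\tfrac12\|\epsilon\|^2+\tfrac1{2\Gamma}|\tilde b_U|^2,$$

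which does not involve the unobservable reference frame. By (3),

$$\begin{aligned}\mathcal LE&=-k\|\epsilon\|^2-k_w|J_U|^2+\sum_im_iy_i^\top D\hat y_i+\tfrac{\bar m}2\mathrm{Tr}\,\mathcal Q_V^2\\&\le-k\|\epsilon\|^2+\sigma S+\sigma\sqrt S\,\|\epsilon\|,\end{aligned}\tag{4}$$

where $S=\sup_t\sum_im_i(|y_i|^2+\frac32)$. In particular, solutions do not explode.

The robot is said to be *at the centroid* if $P\equiv\bar{\mathrm p}$. In that case let $\bar\epsilon=\sum m_i\epsilon_i/\bar m$. Let $Y,Z\in\mathbb R^{3\times n}$ have columns $Y_i=\sqrt{m_i}\,y_i$ and $Z_i=\sqrt{m_i}(\hat y_i-\bar\epsilon)$. Then

$$M=YY^\top,\qquad J=\sum_iY_i\times Z_i,\qquad\|\epsilon\|^2=|Z-Y|^2+\bar m|\bar\epsilon|^2.$$

The pair $(Z,b)$ obeys the closed system

$$dZ=\big(-[\Omega+b+k_wJ]_\times Z-AZ+kY\big)dt-[\mathcal Q_\Omega d\beta_\Omega]_\times Z,\qquad\dot b=\Gamma J.\tag{5}$$

The remaining errors satisfy $\dot{\tilde b}_V=\Gamma\bar m\bar\epsilon$ and

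$$d\bar\epsilon=-\big((\Omega+b+k_wJ)\times\bar\epsilon+A\bar\epsilon+k_w\bar m\bar\epsilon+\tilde b_V\big)dt-(\mathcal Q_\Omega d\beta_\Omega)\times\bar\epsilon-\mathcal Q_Vd\beta_V.\tag{6}$$

Since $\frac d{dt}|Z|^2=-2k|Z|^2+2k\,\mathrm{Tr}(Y^\top Z)$, one has $|Z|\le\max\{|Z(0)|,|Y|\}$. Hence $\dot b$ is bounded.

### C. Averaging and Divergence Criteria

Let the robot be at the centroid, and put

$$\omega=|b|,\qquad u=b/\omega,\qquad\Pi=I-uu^\top,\qquad a=u^\top Au,\qquad w=\Pi Du.$$

Then $Au=au+w$ and $\dot u=O(1/\omega)$. Call $f(t,u,Z)$ *regular* if it is $C^1$ in $t$ and smooth in $(u,Z)$, with bounds uniform in $t$. Let $f_\varphi$ be $f$ evaluated at $\exp(-\varphi[u]_\times)Z$, and define

$$\mathcal Rf=\partial_\varphi f_\varphi|_{\varphi=0},\qquad\bar f=\frac1{2\pi}\int_0^{2\pi}f_\varphi\,d\varphi,\qquad f^\sharp=\frac1{2\pi}\int_0^{2\pi}\varphi f_\varphi\,d\varphi.$$

Integration by parts gives $\mathcal Rf^\sharp=f-\bar f$. The notation $f\simeq g$ means that the averages agree up to $O(1/\omega)$.

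**Lemma 1.** *If $\mathcal L\mathcal V=g+O(1/\omega)$ for $\omega\ge1$, with $g$ regular, then $\mathcal L(\mathcal V-g^\sharp/\omega)=\bar g+O(1/\omega)$.*

*Proof.* By (5), $\mathcal Lg^\sharp=\omega\mathcal Rg^\sharp+O(1)$. Also $\frac d{dt}\omega^{-1}=O(\omega^{-2})$. ∎

**Lemma 2.** *Let $\xi=Y^\top u$, $\zeta=Z^\top u$, $X=\Pi Z$, $\tau=\Pi Y\zeta$ and $H=\omega^2/(2\Gamma)-\mathrm{Tr}(Y^\top Z)$. For regular $\phi(t,u)\in\mathbb R^n$,*

$$u\times J=\tau-X\xi,\qquad\bar J=Y\zeta\times u,\tag{7}$$

$$\mathcal LH=\mathrm{Tr}(Y^\top AZ)-k_w|J|^2-k\,\mathrm{Tr}M\simeq Au\cdot Y\zeta-k_w|J|^2-k\,\mathrm{Tr}M,\tag{8}$$

$$\mathcal L(\phi\cdot\zeta)\simeq(\partial_t\phi-a\phi)\cdot\zeta+k\,\phi\cdot\xi+k_wX\phi\cdot X\xi.\tag{9}$$

*Proof.* Expanding the triple product gives $u\times J=Y\zeta-Z\xi=\tau-X\xi$. Since $\bar Z=u\zeta^\top$, (7) follows.

For (8), use $\dot Y=-[\Omega]_\times Y$ and $\mathrm{Tr}(Y^\top[x]_\times Z)=-x\cdot J$. The terms containing $\Omega$ or $b$ cancel.

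For (9), write $\phi\cdot\zeta=u^\top Z\phi$. The rotation term in (5) contributes $-(u\times(\Omega+k_wJ))\cdot X\phi$. By (7) and $\bar X=0$, its average is $k_wX\xi\cdot X\phi$. The other terms follow from $\bar Z=u\zeta^\top$. ∎

**Definition 1.** The filter *diverges* if, from every initial condition, $|b(t)|\to\infty$ almost surely and $\liminf_{t\to\infty}\mathbb E|b(t)|^2/t>0$.

**Lemma 3.** *Let $R$ and $\mathcal Q_\Omega$ be smooth with a common period, and let $\mathcal Q_\Omega$ be invertible. Take as state the phase of $t$ together with $(Z,b)$, where $|Z|<\varrho$. Suppose that for every $\varrho>|Y|$ there are a closed subset $\mathcal D$ of this state space and a function $\mathcal V$, smooth near $\mathcal D$, such that:*

1) *$\mathcal V$ is bounded above on $\partial\mathcal D$, and $\mathcal V\le K(1+\omega^2)$ on $\mathcal D$;*
2) *$\mathcal L\mathcal V\ge c(1+[\mathcal V])$ on $\mathcal D$;*
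3) *from every state, piecewise smooth inputs $\hat\Omega$ can steer the system*
$$\dot Z=-[\hat\Omega]_\times Z-k(Z-Y),\qquad\dot b=\Gamma J\tag{10}$$
*to points of $\mathcal D$ where $\mathcal V$ is arbitrarily large.*

*Then the filter diverges.*

*Proof.* Let $\mathcal V\le\mathcal V_0$ on $\partial\mathcal D$, and let $\mathcal O$ be the open set $\mathcal D\cap\{\mathcal V>\mathcal V_0+1\}$. By (1), the process $\exp(-c\mathcal V+c^2t)$, stopped at $\partial\mathcal D$, is a positive supermartingale. Start in $\mathcal O$. By the maximal inequality, with probability at least $1-e^{-c}$ the stopped process satisfies $\mathcal V>\mathcal V_0+ct$ at all times. On that event it never reaches $\partial\mathcal D$, and $\omega^2$ grows at least linearly.

Since $\mathcal Q_\Omega$ is invertible, (10) is the control system associated with (5). By (F2), $\mathcal O$ is reached with positive probability from every state. This proves the moment bound.

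The probability of reaching an open set is lower semicontinuous in the initial state. Hence the probability that $\omega\to\infty$, as a function of the initial state, has a positive lower bound on each compact set. By Lévy's zero-one law, this function tends to zero along almost every path on which $\omega\not\to\infty$. But $\dot b$ is bounded, so such a path visits a compact set at arbitrarily late integer times. These paths therefore have probability zero. ∎

## IV. Stability and Divergence of the Filter

### A. Weak Noise along Any Bounded Motion

**Theorem 1.** *Suppose that $3\sigma S\le k_p\mu$. Then, from every initial condition,*

$$\limsup_{t\to\infty}\mathbb E\exp\big(cE(t)/\sigma\big)\le K.$$

*The constants depend only on the gains, the weights, the landmarks, and the bounds on $P$ and $U$. In particular, $\limsup_t\mathbb EE(t)=O(\sigma)$.*

*Proof.* Let $\bar y=\sum m_iy_i/\bar m$ and

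$$F^2=\sum_im_i|G_i\tilde b_U|^2=b^\top(\mathrm{Tr}M\,I-M)b+\bar m|b\times\bar y+\tilde b_V|^2.$$

Then $F^2\ge\mu|b|^2$ and $F^2\ge c|\tilde b_U|^2$. For $L\ge1$, put $N=L^2+F^2$, $\theta=F^2/N$ and

$$\mathcal V=E+k\mu\,\frac{\tilde b_U\cdot J_U}N.$$

For large $L$, one has $E/2\le\mathcal V\le2E$. Since $\tilde b_U\cdot J_U=\sum m_iG_i\tilde b_U\cdot\epsilon_i$, equation (3) gives

$$\mathcal L(\tilde b_U\cdot J_U)\le-F^2+F|b|\,\|\epsilon\|+KF(\|\epsilon\|+\|\epsilon\|^2+\sigma)+K\|\epsilon\|^2.$$

Moreover $|\dot N|\le KF(F+\|\epsilon\|)$ and $F/N\le\sqrt\theta/L$. Therefore, with $K$ independent of $L$,

$$\mathcal L\frac{\tilde b_U\cdot J_U}N\le-\theta+\frac{\theta\|\epsilon\|}{\sqrt\mu}+\frac KL(\theta+\|\epsilon\|^2+\sigma).$$

Since $S\ge\mathrm{Tr}M\ge\frac32\mu$, the hypothesis implies $\sigma\le2k/9$. Young's inequality gives

$$\sigma\sqrt S\|\epsilon\|\le\tfrac12\sigma S+\tfrac k9\|\epsilon\|^2,\qquad k\sqrt\mu\,\theta\|\epsilon\|\le\tfrac34k\|\epsilon\|^2+\tfrac13k\mu\theta.$$

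Also $[\mathcal V]\le K\sigma(\|\epsilon\|^2+\theta)$. Combine these bounds with (4), and choose $L$ large and $\gamma$ small, independently of $\sigma$. This yields

$$\mathcal L\mathcal V+\frac\gamma{2\sigma}[\mathcal V]\le-\tfrac k9\|\epsilon\|^2-0.6\,k\mu\theta+1.6\,\sigma S.$$

If the right side exceeds $-0.1\,\sigma S$, then $\|\epsilon\|^2\le K\sigma$ and $\theta\le17\sigma S/(6k\mu)\le17/18$. In that case $F^2=L^2\theta/(1-\theta)\le K\sigma$, so $\mathcal V\le K\sigma$. By (1), it follows that $\mathcal Le^{\gamma\mathcal V/\sigma}\le-ce^{\gamma\mathcal V/\sigma}+K$ everywhere. Now apply (F1). ∎

### B. Noise of Any Intensity at the Centroid

Let $\Delta(t)$ be the largest diagonal entry of $\mathcal Q_\Omega^2(t)$ minus the smallest.

**Theorem 2.** *Let the robot be at the centroid, and let $\Omega$ and $\mathcal Q_\Omega$ be $C^1$ with bounded derivatives. Suppose that*

$$\sup_t\big(\Delta+4|\Omega|\big)<8\sqrt{k_pk_w\mu}.\tag{11}$$

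*Then for every initial condition there is $\gamma>0$ such that $\sup_t\mathbb Ee^{\gamma E(t)}<\infty$.*

*Proof.* Apply Lemma 2 with $\phi=\xi$, for which $\partial_t\xi=Y^\top(\Omega\times u)$. By (7), the average of $|J|^2$ is at least $|\tau|^2+|X\xi|^2$. Hence, up to $O(1/\omega)$, the average of $\mathcal L(H+\xi\cdot\zeta)$ is at most

$$(w+\Omega\times u)\cdot\tau-k_w|\tau|^2-k(\mathrm{Tr}M-|\xi|^2)\le\frac{(|w|+|\Omega|)^2}{4k_w}-k\mu.$$

Since $|w|=\frac12|\Pi\mathcal Q_\Omega^2u|\le\Delta/4$, condition (11) makes this uniformly negative. Apply Lemma 1, and cut off the $u$-dependent terms smoothly near $b=0$. The result is a function $\mathcal V_\Omega=\omega^2/(2\Gamma)+O(1)$ with

$$[\mathcal V_\Omega]\le K,\qquad\mathcal L\mathcal V_\Omega\le K,\qquad\mathcal L\mathcal V_\Omega\le-c\ \text{ for }\omega\ge\omega_0.$$

For the translational errors, put

$$E_V=\tfrac12|\bar\epsilon|^2+\frac{|\tilde b_V|^2}{2\Gamma\bar m},\qquad N=L^2(1+\omega^2)+|\tilde b_V|^2,\qquad\theta=\frac{|\tilde b_V|^2}N.$$

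Equation (6) gives $\mathcal LE_V\le-k|\bar\epsilon|^2+\frac32\sigma$ and

$$\mathcal L\frac{\tilde b_V\cdot\bar\epsilon}N\le-\theta+K\frac{(1+\omega)|\tilde b_V||\bar\epsilon|+|\bar\epsilon|^2}N\le-\theta+\frac KL(\theta+|\bar\epsilon|^2).$$

Let $\mathcal V=K_1\mathcal V_\Omega+E_V+K_2\,\tilde b_V\cdot\bar\epsilon/N$. Choose $K_1$, then $K_2$, then $L$ large. Then

$$\mathcal L\mathcal V\le K_1\mathcal L\mathcal V_\Omega+\tfrac32\sigma-\tfrac k2|\bar\epsilon|^2-\tfrac12K_2\theta.$$

This is at most $-1-\frac k4|\bar\epsilon|^2$ if $\omega\ge\omega_0$, or $\theta\ge\frac12$, or $|\bar\epsilon|$ is large. One of the three holds outside a bounded set. Finally, $[\mathcal V]\le K(1+|\bar\epsilon|^2)$ and $\mathcal V\ge cE-K$. Now (1) with small $\gamma$, followed by (F1), proves the claim. ∎

### C. Divergence at Rest under Constant Weak Noise

Let the robot rest at the centroid with $R=I$, and let $\mathbf n=[0,0,1]^\top$. Fix positive constants $q_0,d_0,\eta_0,k_0,\gamma_0$. For small $\delta>0$, set

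$$\begin{gathered}\mathcal Q_\Omega^2=\delta\,\mathrm{diag}(q_0+2d_0,\;q_0+2d_0,\;q_0),\qquad M=I+\delta\eta_0\mathbf n\mathbf n^\top,\\k_w=1,\qquad k_p=\delta^2k_0,\qquad\Gamma=\delta\gamma_0k_p.\end{gathered}\tag{12}$$

Then $D=\delta(q_0+d_0)I+\delta d_0\mathbf n\mathbf n^\top$.

The noise makes $|b|$ grow only when $b$ is oblique to $\mathbf n$. The proof must therefore also show that $b$ stays oblique. This requires the drifts of both $|b|^2$ and $b_3^2$. Define

$$\vartheta=u_3^2,\qquad\mathbf t=\mathbf n\times u,\qquad\mathbf m=\Pi\mathbf n=u\times\mathbf t,$$

$$C=ZY^\top M^{-1},\qquad z=Cu,\qquad v'=C(\mathbf n\times b),\qquad v=v'+k\mathbf m.$$

The matrix $C$ stays in a closed ball $\mathcal B$ about the origin, and $[J]_\times=CM-MC^\top$. From (5) and $u\times\mathbf m=-\mathbf t$,

$$\begin{aligned}dC&=\big(-[b]_\times C-[J]_\times C-AC+kI\big)dt-[\mathcal Q_\Omega d\beta_\Omega]_\times C,\\dv&=\big(-b\times v-J\times v'-Av'+\Gamma C(\mathbf n\times J)+k\dot{\mathbf m}\big)dt-(\mathcal Q_\Omega d\beta_\Omega)\times v'.\end{aligned}\tag{13}$$

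Let $\mathcal L_u$ be the generator of (13) with $u$ frozen and with the terms $-[b]_\times C$, $-b\times v$ and $k\dot{\mathbf m}$ deleted. The rotations defining $\mathcal Rf$, $\bar f$ and $f^\sharp$ now act on both $C$ and $v$.

Let $\mathcal F$ be the space of functions $f_0(C)+f_1(C)\cdot v+f_2|v|^2$ on $\mathcal B\times\mathbb R^3$, where $f_0,f_1$ are continuous and $f_2$ is constant. The operator $\mathcal L_u$ maps smooth elements of $\mathcal F$ into $\mathcal F$, and $\mathcal L_u|v|^2+2k|v|^2$ is affine in $v$. If $f\in\mathcal F$ is smooth and depends smoothly on $u$, then

$$\mathcal Lf=\omega\mathcal Rf+\mathcal L_uf+O\big((1+|v|^2)/\omega\big).\tag{14}$$

By (8), $\mathcal LH=g_1$, where

$$g_1=\mathrm{Tr}(ACM)-|J|^2-k\,\mathrm{Tr}M.$$

To treat $b_3$, define $J_I$ by $[J_I]_\times=C-C^\top$. Then $J-J_I=\delta\eta_0\,\mathbf n\times C\mathbf n$ is orthogonal to $\mathbf n$, and $\mathbf m\cdot J_I=\mathbf t^\top(C-C^\top)u$. Hence

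$$\frac d{dt}\frac{b_3^2}{2\Gamma}=u_3\,\omega\,\mathbf n\cdot J_I=u_3(\omega\,\mathbf t\cdot z-u\cdot v)+\vartheta\omega\,u\cdot J_I.$$

Now $\mathcal R(\mathbf m\cdot z)=-\mathbf t\cdot z$ and $\mathcal R\,\mathrm{Tr}\,C=u\cdot J_I$. So $H_3=b_3^2/(2\Gamma)+u_3\,\mathbf m\cdot z-\vartheta\,\mathrm{Tr}\,C$ satisfies $\mathcal LH_3=g_3+O(1/\omega)$, where

$$g_3=u_3\big(\mathcal L_u(\mathbf m\cdot z)-u\cdot v\big)-\vartheta\,\mathcal L_u\mathrm{Tr}\,C.$$

**Definition 2.** A *stationary mean at $u$* is a positive linear functional $\langle\cdot\rangle$ on $\mathcal F$ with $\langle1\rangle=1$, such that $\langle f\rangle=\langle\bar f\rangle$ and $\langle\mathcal L_u\bar f\rangle=0$ for all smooth $f\in\mathcal F$.

**Lemma 4.** *Let $g\in\mathcal F$ depend continuously on $u$ in a compact subset of the sphere. Suppose that $\langle g\rangle>0$ for every such $u$ and every stationary mean at $u$. Then there are $c>0$ and smooth $f,f'\in\mathcal F$, depending smoothly on $u$, such that on this subset*

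$$\mathcal Rf=0,\qquad g+\mathcal L_uf+\mathcal Rf'\ge c(1+|v|^2).$$

*Proof.* Fix $u$, and give $\mathcal F$ the norm $\sup|f|/(1+|v|^2)$. The functions bounded below by a positive multiple of $1+|v|^2$ form an open convex cone. Suppose that it misses the affine space $\{g+\mathcal L_u\bar f+\mathcal Rf'\}$. The Hahn–Banach theorem then gives a positive functional $\Lambda$ that annihilates every $\mathcal L_u\bar f+\mathcal Rf'$ and satisfies $\Lambda(g)\le0<\Lambda(1+|v|^2)$.

Since $\mathcal L_u|v|^2\le K-k|v|^2$, one has $k\Lambda(|v|^2)\le K\Lambda(1)$, so $\Lambda(1)>0$. Because $f-\bar f=\mathcal Rf^\sharp$, the functional $\Lambda/\Lambda(1)$ is a stationary mean. This is a contradiction.

The inequality therefore holds at $u$ for some pair $(\bar f,f')$. By continuity it persists for nearby $u$, with the average taken about the new axis. A partition of unity in $u$ finishes the proof. ∎

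**Lemma 5.** *As $\delta\to0$, uniformly in $u$, in $\mathcal B$ and in the stationary mean,*

$$\begin{aligned}\langle g_1\rangle&=\delta^2\big(\eta_0(d_0-\eta_0)\vartheta(1-\vartheta)-2k_0\big)+O(\delta^{9/4}),\\\langle g_3\rangle&=\delta^2\big(\eta_0\gamma_0\vartheta(1-\vartheta)-2k_0\vartheta\big)+O(\delta^{9/4}).\end{aligned}$$

*Proof.* Put $s=u\cdot z$, $x=\Pi z$, $r=|z|$, $\ell=u^\top Mu$ and $p=\Pi Mu$. Then

$$\ell=1+O(\delta),\qquad p=\delta\eta_0u_3\mathbf m,\qquad w=\delta d_0u_3\mathbf m,\qquad|\mathbf m|^2=1-\vartheta.$$

Write $p_m=p\cdot\mathbf m$ and $w_m=w\cdot\mathbf m$. The number $a_0=a-k=u^\top Du$ lies between two positive multiples of $\delta$.

*Step 1: $C$ has rank at most one.* On functions of $C$, the mean is integration against a probability measure $\pi$. The function $|C\Pi|^2$ is rotation invariant, and

$$\mathcal L_u|C\Pi|^2=-2k|C\Pi|^2+2k\,\mathrm{Tr}(\Pi C).\tag{15}$$

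The last term has average zero, so $C=zu^\top$ holds $\pi$-almost surely. Positivity gives the Cauchy–Schwarz inequality

$$\langle f_1\cdot(v-y)\rangle^2\le\langle|f_1|^2\rangle\,\langle|v-y|^2\rangle$$

for constant $y$. Thus $C=zu^\top$ may be substituted in every mean. After this substitution,

$$\begin{gathered}J=Mu\times z,\qquad J_I=u\times z,\qquad u\times J=sp-\ell x,\\\mathbf t\cdot J=sp_m-\ell\,\mathbf m\cdot x,\qquad C(\mathbf n\times J)=-(\mathbf t\cdot J)z.\end{gathered}\tag{16}$$

Under averaging, terms of total degree one in $(x,\Pi v)$ vanish. The products $(\mathbf m\cdot x)^2$ and $(\mathbf m\cdot x)(\mathbf m\cdot v)$ become $\frac12|\mathbf m|^2|x|^2$ and $\frac12|\mathbf m|^2x\cdot v$.

*Step 2: $z$ is close to $u$.* Let $\rho=r^2$. For a test function $f(s,\rho)$, stationarity reads

$$\Big\langle(k-as+\ell|x|^2)f_s+\tfrac{a_0}2|x|^2f_{ss}+2k(s-\rho)f_\rho\Big\rangle=0.\tag{17}$$

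By approximation, this holds whenever $f$ is $C^2$ as a function of $z$.

Taking $f=f(\rho)$ shows that the conditional mean of $s$ given $r$ is $r^2$. Hence $r\le1$ almost surely, and $\psi=r-s\ge0$ has conditional mean $r(1-r)$.

Next take $f=\exp(-\kappa(s+\rho/(2\rho_0)))$, with $\kappa=2\ell/a_0$ and $\rho_0=k/a$. Then (17) becomes $\langle(\rho-\rho_0)f\rangle=0$. For small $\delta$, one has $f\ge e^{-0.3\kappa}$ where $\rho\le\rho_0/2$, and $f\le e^{-0.4\kappa}$ where $\rho\ge\rho_0$. Since $\rho_0$ and $1/\kappa$ are of exact order $\delta$,

$$\pi(\rho\le\rho_0/2)\le2\rho_0^{-1}e^{-\kappa/10}=O(\delta^2).$$

Next take $f=\psi^6$. Since $|x|^2=(r+s)\psi$, equation (17) becomes

$$\big\langle\psi^6(k/r+k+a_0/2)\big\rangle=\big\langle(r+s)\psi^5(3a_0-\ell\psi)\big\rangle\le K\delta^6,$$

with the integrand read as zero at $r=0$. So $\langle\psi^6\rangle\le K\delta^5$, and Jensen's inequality gives $\langle r^6(1-r)^6\rangle\le K\delta^5$.

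On $\{\rho_0/2\le\rho\le1/4\}$ one has $r(1-r)\ge c\sqrt\delta$, so this set also has measure $O(\delta^2)$. On $\{r>1/2\}$ one has $1-s\le2r(1-r)+\psi$. Together these bounds give

$$\langle(1-s)^2\rangle=O(\delta^{5/3}).\tag{18}$$

In particular, the means of $s$, $s^2$, $r^2$ and $r^2s$ are $1+O(\delta^{5/6})$.

Finally, $f=s$ gives

$$\ell\langle|x|^2\rangle=a\langle s\rangle-k.\tag{19}$$

Using $\langle s\rangle=\langle r^2\rangle$, it follows that

$$\langle1-s\rangle=\langle(1-s)^2\rangle+\langle|x|^2\rangle=a/\ell+O(\delta^{5/3}).\tag{20}$$

*Step 3: terms without $v$.* By (16) and (19),

$$\begin{aligned}\langle g_1\rangle&=\langle s\rangle(a\ell+p\cdot w)-\ell^2\langle|x|^2\rangle-|p|^2\langle s^2+\tfrac12|x|^2\rangle-k\,\mathrm{Tr}M\\&=p\cdot w-|p|^2-2k+O(\delta^{17/6}).\end{aligned}$$

This is the first assertion. In the same way,

$$\langle\mathcal L_u\mathrm{Tr}\,C\rangle=\langle J\cdot J_I-\mathrm{Tr}(AC)\rangle+3k=\ell\langle|x|^2\rangle-a\langle s\rangle+3k=2k.$$

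With $v_0=p_m-w_m=O(\delta)$, one also has

$$B:=\langle\mathcal L_u(\mathbf m\cdot z)\rangle=p_m\langle r^2-\tfrac12|x|^2\rangle-w_m\langle s\rangle=v_0+O(\delta^{11/6}).$$

*Step 4: terms with $v$.* The functions $z\cdot v$, $u\cdot v$ and $|v|^2$ are rotation invariant. By (13) and (16),

$$\begin{aligned}\mathcal L_u(z\cdot v)&=-2k\,z\cdot v'+k\,u\cdot v-\Gamma r^2\,\mathbf t\cdot J+k\mathcal L_u(\mathbf m\cdot z),\\\mathcal L_u(u\cdot v)&=-(u\times J+Au)\cdot v'-\Gamma s\,\mathbf t\cdot J,\\\tfrac12\mathcal L_u|v|^2&=-k|v'|^2-\Gamma(z\cdot v)\,\mathbf t\cdot J-k\,\mathbf m\cdot(J\times v+Av').\end{aligned}$$

All three have mean zero. Averaging, with $\Gamma/k=\delta\gamma_0$, gives

$$B-\langle u\cdot v\rangle=2\langle(z-u)\cdot v\rangle+\delta\gamma_0p_m\langle r^2s\rangle,\tag{21}$$

$$\ell\langle x\cdot v\rangle-a\langle u\cdot v\rangle=\Gamma p_m\langle s^2\rangle-kp_m\langle s\rangle-kw_m=O(\delta^3),\tag{22}$$

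$$\langle|v|^2\rangle=p_m\langle z\cdot v-\tfrac12x\cdot v\rangle-w_m\langle u\cdot v\rangle-\delta\gamma_0p_m\langle s\,z\cdot v\rangle+k\,\mathbf m^\top D\mathbf m.\tag{23}$$

By (23), $\langle|v|^2\rangle\le K\delta\langle|v|^2\rangle^{1/2}+K\delta^3$, so $\langle|v|^2\rangle=O(\delta^2)$. By (22), $\langle x\cdot v\rangle=O(\delta^2)$. Since $z-u=x+(s-1)u$, (18) gives $\langle(z-u)\cdot v\rangle=O(\delta^{11/6})$.

Now (21) gives $\langle u\cdot v\rangle=v_0+O(\delta^{11/6})$, and (23) gives $\langle|v|^2\rangle=v_0^2+O(\delta^{17/6})$. Hence

$$\langle|v-v_0u|^2\rangle=O(\delta^{17/6}).$$

Use (22) once more, followed by (18), (20) and Cauchy–Schwarz:

$$\begin{aligned}\langle(z-u)\cdot v\rangle&=\langle(s-1+a/\ell)\,u\cdot v\rangle+O(\delta^3)\\&=v_0\,O(\delta^{5/3})+O(\delta^{5/6}\,\delta^{17/12})=O(\delta^{9/4}).\end{aligned}$$

Substituting in (21) yields $\langle g_3\rangle=\delta\gamma_0u_3p_m-2k\vartheta+O(\delta^{9/4})$, which is the second assertion. ∎

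**Theorem 3.** *Let the robot rest at the centroid with $R=I$. Let the noise, landmarks and gains satisfy (12), with any bounded $\mathcal Q_V$. Suppose that*

$$\vartheta_*:=\frac{\gamma_0}{d_0-\eta_0}\in(0,1),\qquad\eta_0\gamma_0(1-\vartheta_*)>2k_0.\tag{24}$$

*Then, for all sufficiently small $\delta>0$:*

1) *the filter diverges;*
2) *from every initial condition, the distance of the estimated map from the set of collinear configurations tends to zero in mean square, and $\liminf_t\mathbb E\sum_im_i|e_i|^2\ge\mu$.*

*Proof.* Let $h(\vartheta)=h_0^2-(\vartheta-\vartheta_*)^2$. By (24), $h_0>0$ can be chosen so that the band $\{h\ge0\}$ lies in $\{0<\vartheta<1\}$ and

$$\mathsf G(\vartheta)=\eta_0(d_0-\eta_0)\vartheta(1-\vartheta)-2k_0$$

is positive on it. Put $\Phi=h(\vartheta)\omega^2/(2\Gamma)$. Then

$$\dot\Phi=(h-\vartheta h')\frac d{dt}\frac{\omega^2}{2\Gamma}+h'\frac d{dt}\frac{b_3^2}{2\Gamma}.$$

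Therefore $\mathcal V_1=(h-\vartheta h')H+h'H_3$ equals $\Phi+O(1)$, and

$$\mathcal L\mathcal V_1=g+O(1/\omega),\qquad g=hg_1+h'(g_3-\vartheta g_1).$$

By Lemma 5, every stationary mean satisfies

$$\delta^{-2}\langle g\rangle=h\mathsf G+2\eta_0(d_0-\eta_0)\vartheta(1-\vartheta)(\vartheta-\vartheta_*)^2+O(\delta^{1/4}).$$

On the closed band, the two main terms are nonnegative and have no common zero. Hence $\langle g\rangle>0$ there for all small $\delta$, whatever the ball $\mathcal B$. Fix such a $\delta$.

Take $f,f'$ from Lemma 4, and set

$$\mathcal V=\mathcal V_1+f+f'/\omega,\qquad\mathcal D=\{h\ge0,\ \omega\ge\omega_0\}.$$

By (14), $\mathcal L\mathcal V\ge c(1+|v|^2)$ on $\mathcal D$ for large $\omega_0$. The functions $g$ and $\mathcal Rf'$ are affine in $v$, so the coefficient of $|v|^2$ in $f$ must be uniformly negative. After enlarging $\omega_0$,

$$\Phi-K(1+|v|^2)\le\mathcal V\le\Phi+K\quad\text{on }\mathcal D.\tag{25}$$

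The martingale coefficient of $|v|^2$ is linear in $v$, so $[\mathcal V]\le K(1+|v|^2)$. Conditions 1) and 2) of Lemma 3 follow.

For condition 3), apply a constant input $\hat\Omega$ in (10). Then $C$ converges exponentially to $k(kI+[\hat\Omega]_\times)^{-1}$, and the limit of $J$ is

$$-k^{-1}(\mathrm{Tr}M\,I-M)\hat\Omega+O(|\hat\Omega|^2).$$

Choose a unit vector $u_*$ with $\vartheta=\vartheta_*$. By the inverse function theorem, some input makes this limit a positive multiple of $u_*$. Applying it for a time $T$ gives $b=cTu_*+O(1)$.

Then apply a large multiple of $u_*$ for a long time, both chosen independently of $T$. This brings $C$ as close as desired to $u_*u_*^\top$. As $T\to\infty$, one has $u\to u_*$, while $|v|/\omega$ is as small as desired. By (25), $\mathcal V\to\infty$. Lemma 3 now proves 1).

For 2), combine (15) with Lemma 1 and a cutoff near $b=0$. This gives a bounded function $F=|C\Pi|^2+O(1/(1+\omega))$ with

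$$\mathcal LF\le-2kF+K/(1+\omega).$$

Since $\omega\to\infty$ almost surely, $\mathbb E|C\Pi|^2\to0$. By (5), $|Z-CY|$ decays as $e^{-kt}$. Hence $Z-z\xi^\top\to0$ in mean square, and $z\xi^\top$ has rank at most one. The squared distance from $Y$ to such matrices is $\mu$, which gives the last assertion. ∎

**Corollary 1.** *The constant 8 in (11) cannot be increased, even for a robot at rest with constant, arbitrarily weak noise.*

*Proof.* Take $d_0=4$, $\eta_0=2$ and $\gamma_0=1$. Then (24) reads $k_0<1/2$. Here $\Delta=8\delta$ and $\mu=2$, so $\Delta/\sqrt{k_pk_w\mu}=8/\sqrt{2k_0}$. This tends to 8 as $k_0\uparrow1/2$. ∎

### D. Divergence for Every Tuning

Theorem 3 uses particular gains and landmarks. With a time-varying covariance, which the model of [8] allows, these restrictions disappear.

**Theorem 4.** *For any non-collinear landmarks and any positive gains and weights, there are a smooth periodic attitude $R(t)$ and a smooth periodic positive diagonal $\mathcal Q_\Omega(t)$ such that the filter of a robot at the centroid diverges.*

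*Proof.* In each period, the robot makes one quiet turn and then tilts during a burst of noise.

Let $\mathcal Q_0^2=\mathrm{diag}(1,1,97)$. The corresponding matrix $D$ is $D_0=\mathrm{diag}(49,49,1)$. Let $u_*=[1,0,7]^\top/\sqrt{50}$, so that $|D_0u_*|=7$ and $u_*^\top D_0u_*=49/25$. Let $\nu$ be a unit eigenvector of $M_0$ for $\lambda_1$. Choose rotations with $R_0(0)^\top\nu=u_*$ and $R_B^\top\nu=D_0u_*/7$, and put $R_0(s)=R_0(0)\exp(2\pi s[u_*]_\times)$. Denote the corresponding matrices $Y$ by $Y_0(s)$ and $Y_B$.

For $0<h<1/2$, choose smooth 1-periodic functions $R_h$ and $\chi_h>0$ such that:

- $R_h=R_0$ on $[0,1-h]$, and $R_h=R_B$ on an interval $I_h\subset(1-h,1)$;
- the integral of $\chi_h$ is at least $1/h$ on $I_h$, and at most $h$ on $[0,1]\setminus I_h$.

Set $R(t)=R_h(Lt)$ and $\mathcal Q_\Omega^2(t)=L\chi_h(Lt)\mathcal Q_0^2$. For $K_1>0$, define

$$K_2=k_w\big(\mathrm{Tr}M+\lambda_1(51+2K_1)\big),$$

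$$\phi(t,u)=\int_t^\infty e^{-\int_t^{t'}a}\;Y(t')^\top\big(A(t')u+LK_1\,u\times u_*-K_2u\big)\,dt'.$$

One has $|Au|\le49a$, and the integral of $a$ over a period exceeds 1. Hence $|\phi|\le\sqrt{\lambda_1}(51+2K_1)$ when $L\ge K_2$. Let

$$\mathcal V_1=H+\frac{LK_1}\Gamma\,u_*\cdot b+\phi\cdot\zeta-\frac{K_2}{2k}|Z|^2.$$

By Lemma 2 and the definition of $\phi$, the terms linear in $\zeta$ cancel. Since $|J|\le|Y||Z|$,

$$\begin{aligned}\mathcal L\mathcal V_1&\simeq k(\phi\cdot\xi-\mathrm{Tr}M)+K_2|Z|^2-k_w|J|^2+k_wX\phi\cdot X\xi\\&\ge k(\phi\cdot\xi-\mathrm{Tr}M).\end{aligned}\tag{26}$$

Let $h\to0$ and $L\to\infty$ with $K_1$ fixed, and write $q=u\times u_*$. The exponential weight in $\phi$ tends to one before the next burst and to zero after it. Thus, uniformly in $u$ and in $s=Lt\in[0,1-h]$,

$$\phi\to\frac{Y_B^\top D_0u}{u^\top D_0u}+K_1\int_s^1Y_0(s')^\top q\,ds'.$$

To compute the mean of $\phi\cdot\xi$ over a period, use

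$$\int_0^sY_0(s')^\top u\,ds'=s\,(u\cdot u_*)Y_0(0)^\top u_*+\frac1{2\pi}\big(Y_0(s)-Y_0(0)\big)^\top q,$$

together with $Y_0(s)Y_0(0)^\top u_*=\lambda_1u_*$ and $Y_BY_0(0)^\top u_*=\lambda_1D_0u_*/7$. Over one turn, $Y_0^\top q$ has mean zero and mean square $\mu|q|^2/2$. The mean of $\phi\cdot\xi$ therefore converges uniformly to

$$\lambda_1(u\cdot u_*)\frac{D_0u_*\cdot D_0u}{7\,u^\top D_0u}+\frac{K_1\mu}{4\pi}|u\times u_*|^2.$$

At $u=\pm u_*$ this equals $25\lambda_1/7>\mathrm{Tr}M$. For large $K_1$, it therefore exceeds $\mathrm{Tr}M$ on the whole sphere. Fix such a $K_1$. Then fix $h$ and $L$ so that the last expression in (26) has a uniformly positive mean over a period.

Subtract from $\mathcal V_1$ a periodic time primitive of the oscillating part of that expression, and apply Lemma 1. The resulting $\mathcal V=\omega^2/(2\Gamma)+O(\omega)$ has bounded $[\mathcal V]$ and satisfies $\mathcal L\mathcal V\ge c$ on $\mathcal D=\{\omega\ge\omega_0\}$ for large $\omega_0$.

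It remains to check condition 3) of Lemma 3. With $\hat\Omega=\Omega+R^\top\nu$, the matrix $RZ$ converges exponentially to the constant $k(kI+[\nu]_\times)^{-1}RY$. Consequently $RJ\to-k\mu\nu/(1+k^2)$. The mean of $u_*\cdot R^\top\nu$ over a period is at least $1-2h>0$, so $\omega\to\infty$ under this input. ∎

**Remark 2.** Adding the leakage $-k_b\Gamma\hat b_U$, with $k_b>0$, to the bias law adds $k_b\tilde b_U\cdot(b_U-\tilde b_U)$ to (4). Then $\mathcal LE\le-cE+K$ for every bounded noise. Theorem 4 shows that retuning cannot replace such a modification when no noise bound is known. Theorem 1 shows that leakage can be omitted when bounds on the noise and motion are known and $k_p$ is large enough.

## V. Numerical Examples

The following values are evaluations of the theorems, not simulations.

*A robot at rest.* Place the robot at the origin and six landmarks at

$$\pm[1,0,0]^\top,\qquad\pm[0,1,0]^\top,\qquad\pm[0,0,\sqrt{1+2\delta}]^\top.$$

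Take $m_i=1/2$, $k_w=1$, $k_p=k_0\delta^2$, $\Gamma=\delta k_p$ and $\mathcal Q_\Omega^2=\delta\,\mathrm{diag}(9,9,1)$. If $k_0>1/2$, the errors are bounded in mean square for every $\delta$. If $k_0<1/2$, the filter diverges for all small $\delta$. In the divergent case, raising the noise intensity on the third axis from $\delta$ to $9\delta$ makes $\Delta=0$. Adding noise thus restores boundedness.

*A moving robot.* The simulation in [8] has four landmarks at distance 6 from the origin and a circular path with $|P|^2<287$. With equal weights $m$, one finds $\mu=72m$ and $S\le1298m$. Theorem 1 applies whenever $\sigma\le k_p/55$, for all $k_w$ and $\Gamma$.

## VI. Conclusion

Zero-mean velocity noise can destabilize the deterministic SLAM filter of [8], even with exact landmark measurements. Weak noise is harmless along every bounded motion when the map gain is large enough. For a robot at rest at the centroid, divergence requires unequal gyroscope noise intensities, and the constant in the sufficient condition $\Delta<8\sqrt{k_pk_w\mu}$ is optimal. Optimality is shown in a weak-noise limit with nearly isotropic landmarks. The exact threshold for a given geometry or away from the centroid, and the time needed for divergence to begin, are not determined here.
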